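\documentclass[a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\begin{document}
\title{Nonparametric Estimation in Fractional SDE without Ergodicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The drift function of a stochastic differential equation with additive fractional noise of any Hurst index $H$ is estimated at a point, from one path, with no dissipativity or ergodicity condition. Up to logarithms, the error is bounded by a negative power of the number of visits to that point. For smooth confining drifts and $H>1/2$, this raises the exponent $(1-H)/3$ of Comte and Marie to the optimal value $1-H$. The same estimator reaches the optimal exponent $\min(H/2,1-H)$ for a family of null recurrent equations.
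\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}
Let $X$ be the solution of
\begin{equation}\label{sde}
X(t)=X_0+\int_0^t b(X(s))ds+\sigma B(t),
\end{equation}
driven by a fractional Brownian motion $B$ of Hurst index $H\in]0,1[$, with $b$ Lipschitz continuous and $\sigma>0$. The aim is to recover $b(x)$, for a given $x\in\mathbb R$, from one path observed on $[0,T]$. The quadratic variations of the path determine $H$ and $\sigma$, so both are treated as known.

\medskip
Parametric versions of this problem have a long history. Likelihood methods are developed in Kleptsyna and Le Breton \cite{KB} and Tudor and Viens \cite{TV}, least squares in Hu, Nualart and Zhou \cite{HNZ}, and a method based on the invariant measure in Panloup, Tindel and Varvenne \cite{PTV}.

In the nonparametric setting, Comte and Marie \cite{CM} study a Nadaraya-Watson ratio whose numerator is a Skorokhod integral. They assume that $H>1/2$, that $b$ is smooth with bounded derivatives, that $b'\leqslant -M<0$, and that the normalized denominator has a positive limit. Their Proposition 3.6 then gives the rate $T^{-\gamma}$ for every $\gamma<(1-H)/3$. To evaluate the estimator, they use a second path driven by the same noise. Han and Zhang \cite{HZ} consider a discrete version built on Wick products, again for dissipative drifts. Comte and Marie \cite{CM2} and Marie \cite{Ma} replace the long path by independent copies.

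For $H=1/2$, ergodicity is known to be unnecessary: the time spent near $x$ governs the error (Spokoiny \cite{Sp}, Loukianova and Loukianov \cite{LL}). For $H\neq1/2$, the closest work in this direction is Saussereau \cite{Sa}. His Theorem 2 states a deviation bound on the event where $\int_0^T(T-s)^{1-2H}K((X(s)-x)/h)ds$ exceeds a multiple of $T^{1-H+\beta}$, with $K$ a kernel and $\beta>0$. For evenly spread visits, this asks for an occupation time much larger than $T^H$. When the occupation time is of order $Th$, the stated bound is at best $T^{-(1-H)/2}$. Moreover, the estimator in formula (17) of \cite{Sa} is a weighted pathwise ratio, and the unweighted one converges to $0$ by \cite{CM}, Proposition 3.3. That bound is not used here.

\medskip
This paper removes the ergodicity, for every $H\in]0,1[$. Count the visits to $x$ by
\[
N_T(x):=|\mathcal N_T(x)|,\qquad
\mathcal N_T(x):=\{j\in\mathbb N:\ j+1\leqslant T\textrm{ and }x\in X([j,j+1])\},
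\]
and put $\theta:=\min(1-H,1/2)$. For $b$ smooth with bounded derivatives and any $\varepsilon>0$, an estimator depending on one path only is shown to have the following errors, up to a power of $\log T$.
\begin{enumerate}
\item With no other condition on $b$, the error is $N_T(x)^{-\theta/2+\varepsilon}$. It is $N_T(x)^{-\theta+\varepsilon}$ if $b^{(k)}(y)=O(|y|^{1-k})$ at infinity for every $k\geqslant1$, still with no sign condition (Theorem \ref{main}).
\item If $b$ is confining, in particular under the conditions of \cite{CM}, the error is $T^{-\theta+\varepsilon}$. For $H>1/2$ this triples the exponent of \cite{CM}, and $\theta$ is optimal (Corollary \ref{confining}).
\item For $H>1/2$ and a family of null recurrent equations, the error is $T^{-\min(H/2,1-H)+\varepsilon}$, and this exponent is optimal too (Theorem \ref{null}).
\end{enumerate}
The estimator does not need to know which case occurs.

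When $H\neq1/2$, the likelihood near $x$ involves the unknown values of $b$ along the whole past of the path, which may be very long and never repeat itself. So the path is whitened on finite windows, and the memory left by earlier times is neutralized by thresholding likelihood ratios. Several ingredients are borrowed. Comparing two candidates only where they differ by more than the model error is the idea of the disagreement-based regression of Amortila, Cao and Krishnamurthy \cite{ACK}. The penalized min-max criterion has the form used by Baraud, Birg\'e and Sart \cite{BBS}. The window is selected by Lepski's method \cite{Le}. The decomposition of $B$ into past and innovation is classical (Gripenberg and Norros \cite{GN}, Hairer \cite{Ha}).

Some questions are left open. It is not proved that the loss of a factor $2$ in the general exponent $\theta/2$ is necessary, and it is not when $H=1/2$. The logarithms and the exponents for finite smoothness are not optimized. The estimator is a minimizer over a finite but large set, and neither fast algorithms nor discrete observations are considered.

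Section 2 gathers the tools on the noise and on the paths of $X$. Section 3 defines the estimator and states the upper and lower bounds. The proofs are in Section 4.

\medskip\noindent\textbf{Notations:}
\begin{enumerate}
\item $\alpha:=H-1/2$, $\alpha_-:=\max(-\alpha,0)$ and $\kappa:=H^2$. Note that $2\alpha<\kappa<H$.
\item $G:=\sigma B$, $\Lambda:=\log T$ and $\lambda(t):=\Lambda^2\max(t^{-1/2},t^{-3/4})$ for $t>0$.
\item $\omega_T:=\max_{[0,T]}X-\min_{[0,T]}X$.
\item The positive constants $C$ and $c$ may change from line to line. Unless other parameters are in play, they depend only on $H$, $\sigma$ and the numbers $k$, $L$ of Assumption \ref{smooth}. Throughout, $T$ exceeds a constant $T_0$ with the same dependence.
\end{enumerate}

\section{Fractional calculus on a time window and path estimates for fractional SDE}
This section first turns Equation (\ref{sde}) into a white noise model with a small perturbation. It then gives the properties of the paths which replace the ergodic theorem.

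The noise is taken in its Mandelbrot-Van Ness form
\begin{equation}\label{mvn}
G(t)=\frac{\varsigma}{\Gamma(1+\alpha)}\int_{\mathbb R}((t-u)_+^\alpha-(-u)_+^\alpha)dW(u)\textrm{ ; }t\in\mathbb R,
\end{equation}
where $\varsigma:=\sigma(\Gamma(2H+1)\sin(\pi H))^{1/2}$ and $W$ is a two-sided Brownian motion. Let $(\mathcal F_t)_{t\geqslant0}$ be the augmented filtration generated by $X_0$ and $(W(u))_{u\leqslant t}$. It is assumed that $(W(t))_{t\geqslant0}$ is independent of $\mathcal F_0$. This covers deterministic initial conditions, and the stationary solution of a dissipative equation.

\subsection{Whitening on a window}
For $a>0$, let $I^av(t):=\Gamma(a)^{-1}\int_0^t(t-r)^{a-1}v(r)dr$. For $a\in]-1,0]$, let $I^av:=(I^{1+a}v)'$. If $v$ is locally $\kappa$-H\"older continuous on $\mathbb R_+$, then $I^{-\alpha}v$ is continuous on $]0,\infty[$, is $O(t^{-\alpha})$ at $0$, and
\begin{equation}\label{inv}
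I^{1+\alpha}I^{-\alpha}v=I^1v.
\end{equation}
When $\alpha>0$, one also has
\begin{equation}\label{marchaud}
I^{-\alpha}v(t)=\frac1{\Gamma(1-\alpha)}\left(\frac{v(t)}{t^\alpha}+\alpha\int_0^t\frac{v(t)-v(t-r)}{r^{1+\alpha}}dr\right)
\end{equation}
(see \cite{SKM}, Sections 2 and 13). For $s\geqslant0$ and a Lipschitz function $f$, the processes
\[
Z_s:=I^{-\alpha}[X(s+\cdot)-X(s)]\quad\textrm{and}\quad Q_sf:=I^{-\alpha}[f(X(s+\cdot))]
\]
depend at time $t$ only on the path of $X$ on $[s,s+t]$.

\begin{proposition}\label{whitening}
For every $s\geqslant0$, almost surely, for every $t>0$,
\[
Z_s(t)=\int_0^t(Q_sb(r)+\xi_s(r))dr+\varsigma(W(s+t)-W(s)),
\]
where
\[
\xi_s(t):=\varsigma\int_{-\infty}^s\Theta(t,s-u)dW(u)\quad\textrm{and}\quad
\Theta(t,r):=\frac{\sin(\pi\alpha)}{\pi}\cdot\frac{r^\alpha t^{-\alpha}}{t+r}.
\]
Moreover, $\mathbb E(\xi_s(t)^2)\leqslant C/t$.
\end{proposition}

The next lemma recovers local averages of $v$ from $I^{-\alpha}v$. Fix a smooth probability density $\phi$ with compact support in $]0,1[$. For $\eta\in]0,1]$, $u\geqslant0$ and $t\in\mathbb R$, put
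\[
\phi_u(t):=\frac1\eta\phi\left(\frac{t-u}\eta\right)\quad\textrm{and}\quad
\psi_u(t):=-\frac1{\Gamma(1+\alpha)}\int_t^\infty(y-t)^\alpha\phi_u'(y)dy.
\]
Both functions vanish on $[u+\eta,\infty[$.

\begin{lemma}\label{test}
With constants not depending on $\eta$:
\begin{enumerate}
\item $\int_0^\infty\phi_uv=\int_0^\infty\psi_uI^{-\alpha}v$ for every locally $\kappa$-H\"older continuous $v$.
\item $|\int_{\mathbb R}\psi_u\psi_{u'}|\leqslant C(\eta+|u-u'|)^{2H-2}$.
\item $\int_0^\infty|\psi_u|\lambda\leqslant C\Lambda^2\eta^{-\alpha_-}A^{-\theta}$ for $A\geqslant1$ and $u\in[A,2A]$.
\end{enumerate}
\end{lemma}

\subsection{Path estimates}
The following event involves the noise only.

\begin{lemma}\label{noise}
There is an event $\Omega_T$ of probability at least $1-T^{-3}$ on which:
\begin{enumerate}
\item $|G(t)-G(s)|\leqslant\Lambda\max(|t-s|^\kappa,|t-s|^H)$ for all $s,t\in[0,T]$.
\item $|\xi_s(t)|\leqslant\lambda(t)/4$ for every integer $s\in[0,T]$ and every $t\in]0,T]$.
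\item With $\Delta:=\Lambda^{-2/H}$, every $[j,j+1]\subset[0,T]$, $j\in\mathbb N$, contains an interval $[t,t+\Delta]$ such that $|G(t+\Delta)-G(t)|>3\Lambda^{-2}$.
\end{enumerate}
\end{lemma}

From now on, an integer $k\geqslant1$ is fixed. It plays the role of the order of a kernel.

\begin{assumption}\label{smooth}
The function $b$ is of class $C^k$, and $|b(x)|$, $\|b'\|_\infty$ and $\|b^{(k)}\|_\infty$ are bounded by a constant $L$.
\end{assumption}

A Lipschitz drift may be unbounded. In dimension one, however, it cannot push strongly towards $x$ in a region which the path has managed to cross outwards. This gives the first statement below.

\begin{lemma}\label{path}
Under Assumption \ref{smooth}, on $\Omega_T\cap\{|X_0-x|\leqslant\Lambda\}$:
\begin{enumerate}
\item If $0\leqslant t\leqslant t_1\leqslant T$ and $X(t_1)=x$, then $|X(t)-x|\leqslant C\Lambda(1+t_1-t)$.
\item If $j\in\mathcal N_T(x)$ and $0<h\leqslant\Lambda^{-2}$, then $[j,j+1]$ contains an interval which $X$ maps onto $[x,x+h]$ or onto $[x-h,x]$. On this interval, $|X(t)-X(s)|\leqslant2\Lambda|t-s|^\kappa$.
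\end{enumerate}
\end{lemma}

\section{Convergence of a thresholded likelihood estimator of the drift function}
The exponent obtained with the order $k$ is
\[
\theta_k:=\frac{\theta-\nu\alpha_-}{1+3\nu},\quad\textrm{where}\quad\nu:=\frac2{k\kappa}.
\]
It converges to $\theta$ as $k\to\infty$. In the sequel, $k$ is such that $\theta_k>0$, which is no restriction when $H\geqslant1/2$.

\subsection{Why the likelihood has to be thresholded}
Without $\xi_s$, Proposition \ref{whitening} would give the log-likelihood ratio
\[
\int Q_s(g-f)(t)\left(dZ_s(t)-\tfrac12Q_s(f+g)(t)dt\right)
\]
between two drifts $g$ and $f$. By Lemma \ref{path}, in a window of length $2A$, a visit to $x$ is preceded only by positions within a distance of about $A$. So short windows limit the number of nuisance parameters. But each window carries its own error $\xi_s$, and these errors add up over all windows, even those which never reach $x$. Since $|\xi_s|\leqslant\lambda/4$, shrinking the integrand by $\lambda$ removes their effect.

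\medskip
Here is the construction. For $A\in\mathcal A:=\{2^l:l\in\mathbb N,\ 2^l\leqslant T\}$, put
\[
h_A:=\Lambda^{-2}A^{-2/k},\qquad R_A:=\Lambda^2A,\qquad\eta_A:=(h_A/\Lambda^2)^{1/\kappa}=\Lambda^{-4/\kappa}A^{-\nu}.
\]
The index $A$ of these three numbers is usually omitted. Let $\mathcal S_A$ be the finite set of continuous functions $f$ for which there are knots $y_0<\dots<y_m$ in $(x+h\mathbb Z)\cap[x-2R,x+2R]$, with $m\geqslant1$, such that:
\begin{itemize}
\item $f$ is constant on $]-\infty,y_0]$ and on $[y_m,\infty[$;
\item on each $[y_{i-1},y_i]$, $f$ is a polynomial of degree at most $k$, whose values at the $k+1$ equidistant nodes (endpoints included) belong to $h^k\mathbb Z\cap[-R^2,R^2]$.
\end{itemize}
Let $m(f)$ be the least possible $m$, and $p(f):=\Lambda^2m(f)$.

The windows start at the times $s\in A\mathbb N\cap[0,T]$ and have lengths
\[
\tau_s:=2A\wedge(T-s)\wedge\inf\{t\geqslant0:|X(s+t)-x|\geqslant R\}.
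\]
For $f,g\in\mathcal S_A$, put $w_s^{g,f}:=\operatorname{sign}(Q_s(g-f))(|Q_s(g-f)|-\lambda)_+$ and
\[
\ell_A(g,f):=\sum_s\int_0^{\tau_s}w_s^{g,f}(t)\left(dZ_s(t)-\tfrac12Q_s(f+g)(t)dt\right)=-\ell_A(f,g).
\]
The integrand $w_s^{g,f}$ is continuous, adapted, and zero near $t=0$. So these It\^o integrals have versions which are measurable functions of the observed path, not depending on $b$ (Karandikar \cite{Ka}). Breaking ties in a fixed order, define
\begin{equation}\label{estimator}
\widehat b_{T,A}:=\mathop{\mathrm{argmin}}_{f\in\mathcal S_A}\Upsilon(f),\quad\textrm{where}\quad
\Upsilon(f):=\max_{g\in\mathcal S_A}\{\ell_A(g,f)-p(g)\}+p(f).
\end{equation}
The radius $r_A:=\Lambda^3\eta_A^{-\alpha_-}A^{-\theta}$ decreases with $A$, because $\theta_k>0$. Let $\widehat A$ be the largest $A\in\mathcal A$ such that
\[
|\widehat b_{T,A}(x)-\widehat b_{T,A'}(x)|\leqslant2r_{A'}\textrm{ ; }\forall A'\in\mathcal A\cap[1,A].
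\]
The estimator $\widehat b_T(x)$ is the projection of $\widehat b_{T,\widehat A}(x)$ on $[-\Lambda,\Lambda]$. Its only tuning parameter is $k$.

\subsection{Convergence of the estimator}
The following condition is optional. It improves the rate and puts no constraint on the sign of $b$.

\begin{assumption}\label{tame}
$|b^{(k)}(y)|\leqslant L(1+|y-x|)^{1-k}$ for every $y\in\mathbb R$.
\end{assumption}

The error depends on a dimension $D_A$ and on an energy $V_A$ of the visits. Put
\[
D_A:=\Lambda h^{-1}\min(R,1+\omega_T),\quad\textrm{or}\quad D_A:=\Lambda h^{-1}R^{1/k}\textrm{ under Assumption \ref{tame}},
\]
and
\[
V_A:=\min_{\mathcal N}\frac1{|\mathcal N|^2}\sum_{j,j'\in\mathcal N,\ |j-j'|<A}(1+|j-j'|)^{2H-2}.
\]
The minimum is over the nonempty subsets of $\mathcal N_T(x)\cap[A,\infty[$, and is infinite if there is none.

\begin{proposition}\label{oracle}
Under Assumption \ref{smooth}, there is an event of probability at least $1-T^{-2}$ on which the following holds as soon as $|X_0-x|\leqslant\Lambda$. For every $A\in\mathcal A$,
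\begin{equation}\label{fixed}
|\widehat b_{T,A}(x)-b(x)|\leqslant C\left(\Lambda^2\eta^{-\alpha_-}A^{-\theta}+\Lambda\eta^{H-1}\sqrt{D_AV_A}\right).
\end{equation}
Moreover, $|\widehat b_T(x)-b(x)|\leqslant3r_{A_*}$ for every $A_*\in\mathcal A$ such that
\begin{equation}\label{admissible}
D_AV_A\leqslant\Lambda^2\eta_AA^{-2\theta}\textrm{ ; }\forall A\in\mathcal A\cap[1,A_*].
\end{equation}
\end{proposition}

The main result follows by bounding $V_A$ in terms of the number of visits.

\begin{theorem}\label{main}
Consider $H\in]0,1[$ and a drift $b$ satisfying Assumption \ref{smooth}. Put
\[
n_T:=\max\left(\sqrt{N_T(x)},\frac{N_T(x)}{1+\omega_T}\right),
\]
or $n_T:=N_T(x)$ if Assumption \ref{tame} also holds. For every $T\geqslant T_0(H,\sigma,k,L)$,
\[
\mathbb P\left(|\widehat b_T(x)-b(x)|>(\log T)^{7+4/H^2}n_T^{-\theta_k}\right)\leqslant T^{-2}+\mathbb P(|X_0-x|>\log T).
\]
\end{theorem}

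\noindent\textbf{Remarks:}
\begin{enumerate}
\item The estimator is consistent as soon as $N_T(x)$ exceeds a large enough power of $\log T$ with probability tending to $1$.
\item If $H>1/2$ and $N_T(x)$ is of order $T$, even the general exponent $\theta_k/2$ is larger than $(1-H)/3$ for large $k$.
\end{enumerate}

\noindent\textbf{Example.} Smooth compactly supported drifts satisfy Assumption \ref{tame} for every $k$. So do the functions $y\mapsto ay(1+y^2)^{-q}$ with $a\in\mathbb R$ and $q\geqslant0$. Nonconstant smooth periodic drifts satisfy Assumption \ref{smooth} only, when $k\geqslant2$.

\medskip
Optimality is understood in the following local minimax sense. Let $X_0=x_0$ be deterministic and let $\varphi$ be a Lipschitz function with $\varphi(x)=1$. Say that $a_T>0$ is a \emph{lower rate} at $b$, in the direction $\varphi$, if for large $T$ every estimator $\widetilde b$ based on $(X(t))_{t\in[0,T]}$ satisfies
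\[
\max_{f\in\{b,b+a_T\varphi\}}\mathbb P_f(|\widetilde b-f(x)|\geqslant a_T/2)\geqslant\frac1{11},
\]
where $\mathbb P_f$ refers to the drift $f$. Let $\overline N_T(x)$ be the number of $j\in\mathbb N$ such that $X([j,j+1]\cap[0,T])$ meets $[x-1,x+1]$.

\begin{proposition}\label{lower}
In each of the following cases, $a_T$ is a lower rate at $b$ in the direction $\varphi$, provided that $c$ is small enough.
\begin{enumerate}
\item $b$ is Lipschitz, $\varphi=1$ and $a_T\leqslant cT^{H-1}$.
\item $b(y)=x_0-y$, $x\neq x_0$, $\varphi(y)=(y-x_0)/(x-x_0)$ and $a_T\leqslant cT^{-1/2}$.
\item $H>1/2$, $b$ is Lipschitz, $\varphi$ is smooth with support in $[x-1,x+1]$, and $a_T\leqslant\Lambda^{-2}\overline n_T^{-1/2}$, where $\overline n_T\geqslant1$ is deterministic and $\mathbb P_b(\overline N_T(x)\leqslant\overline n_T)\to1$.
\end{enumerate}
\end{proposition}

The first two cases are the familiar parametric rates, included for completeness. The third one shows that, whatever the drift, a polynomial rate requires polynomially many visits near $x$.

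\subsection{Special cases of confining and null recurrent equations}
Theorem \ref{main} gives a deterministic rate once the visits are counted. The first case contains all the drifts of \cite{CM}, as well as drifts with several wells.

\begin{corollary}\label{confining}
Under Assumption \ref{smooth}, suppose that $\operatorname{sign}(y)b(y)\leqslant-c_0<0$ for $|y|\geqslant\rho$. Then, for every $\gamma<\theta_k$,
\[
T^\gamma|\widehat b_T(x)-b(x)|\xrightarrow[T\to\infty]{\mathbb P}0,
\]
uniformly over the drifts with the same constants $L$, $c_0$ and $\rho$.
\end{corollary}

If all the derivatives of $b$ are bounded, every $\gamma<\min(1-H,1/2)$ is thus reached by taking $k$ large. By Proposition \ref{lower}.(1)--(2), no larger exponent is possible on this class. No counterpart of Assumption 3.5 in \cite{CM} is needed.

\medskip
In the second case, the drift acts as a soft wall on the left and vanishes on the right.

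\begin{theorem}\label{null}
Suppose that $H>1/2$, that $X_0=x_0$ is deterministic, and that $b$ is Lipschitz and nonnegative, with $b\geqslant c_0>0$ on $]-\infty,-\rho]$ and $b=0$ on $[\rho,\infty[$. Put $\gamma_H:=\min(H/2,1-H)$. For every $x\in\mathbb R$:
\begin{enumerate}
\item For every $\varepsilon>0$, $T^{H-\varepsilon}\leqslant N_T(x)\leqslant\overline N_T(x)\leqslant T^{H+\varepsilon}$ with probability tending to $1$.
\item For every $\gamma<\gamma_H$ and $k\geqslant k_0(H,\gamma)$, under Assumptions \ref{smooth} and \ref{tame},
\[
T^\gamma|\widehat b_T(x)-b(x)|\xrightarrow[T\to\infty]{\mathbb P}0.
\]
\item For every $\gamma>\gamma_H$, $T^{-\gamma}$ is a lower rate at $b$, in a constant or a smooth compactly supported direction.
\end{enumerate}
\end{theorem}

There is a transition at $H=2/3$. Below it, the accuracy is limited by the number of visits. Above it, the limit comes from the long memory, which hides the addition of a small constant to $b$. In that range, the lower bound applies to a statistician who does not know that $b$ vanishes near $+\infty$.

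\section{Proofs}
\subsection{Proof of Proposition \ref{whitening}}
For $t,r>0$,
\begin{equation}\label{identity}
\int_0^t(t-y)^\alpha\Theta(y,r)dy=(t+r)^\alpha-r^\alpha.
\end{equation}
Indeed, for $r>t$, expand $(y+r)^{-1}$ in powers of $y/r$. The Beta integrals turn the left-hand side into $r^\alpha\sum_{n\geqslant1}\binom\alpha n(t/r)^n$. Both sides are analytic in $r>0$, so (\ref{identity}) follows.

Since $|2\alpha|<1$, scaling gives $\int_0^\infty\Theta(t,r)^2dr\leqslant C/t$, which is the variance bound. Split (\ref{mvn}) at time $s$. By (\ref{identity}) and the stochastic Fubini theorem,
\begin{equation}\label{split}
G(s+t)-G(s)=I^{1+\alpha}\xi_s(t)+\frac\varsigma{\Gamma(1+\alpha)}\int_s^{s+t}(s+t-u)^\alpha dW(u).
\end{equation}
By the same theorem, $I^{1-\alpha}$ maps the last term to $\varsigma I^1[W(s+\cdot)-W(s)]$. By (\ref{inv}), the drift part of $X(s+\cdot)-X(s)$ is $I^{1+\alpha}Q_sb$. Hence
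\[
I^{1-\alpha}[X(s+\cdot)-X(s)]=I^2(Q_sb+\xi_s)+\varsigma I^1[W(s+\cdot)-W(s)],
\]
and it remains to differentiate.

\subsection{Proof of Lemma \ref{test}}
(1) By integration by parts, (\ref{inv}) and Fubini's theorem,
\[
\int_0^\infty\phi_uv=-\int_0^\infty\phi_u'I^{1+\alpha}I^{-\alpha}v=\int_0^\infty\psi_uI^{-\alpha}v.
\]
(2) Since $\int\phi_u'=0$, (\ref{mvn}) gives $\varsigma\int\psi_udW=-\int\phi_u'G$. Taking covariances,
\[
\int_{\mathbb R}\psi_u\psi_{u'}=-\frac{\sigma^2}{2\varsigma^2}\iint\phi_u'(y)\phi_{u'}'(y')|y-y'|^{2H}dydy'.
\]
If $|u-u'|\leqslant2\eta$, this is $O(\eta^{2H-2})$. Otherwise, one integration by parts in each variable shows that it is $O(|u-u'|^{2H-2})$.

\smallskip\noindent
(3) Scaling and $\int\phi'=0$ give $|\psi_u(t)|\leqslant C(\eta+|t-u|)^{\alpha-1}$. So $[0,u/2]$ contributes at most
\[
CA^{\alpha-1}\int_0^A\lambda\leqslant C\Lambda^2A^{H-1}\leqslant C\Lambda^2A^{-\theta}.
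\]
On $[u/2,u+\eta]$, $\lambda\leqslant C\Lambda^2A^{-1/2}$. The integral of $|\psi_u|$ over this interval is at most $CA^\alpha$ if $\alpha>0$, at most $C\eta^\alpha$ if $\alpha<0$, and equal to $1$ if $\alpha=0$ because then $\psi_u=\phi_u$. This gives the bound in each case.

\subsection{Proof of Lemma \ref{noise}}
By Fernique's theorem, the $\kappa$-H\"older semi-norm of $G$ on $[j,j+2]$ has a Gaussian tail, the same for all $j$. So do the variables $|G(j)-G(j')|/|j-j'|^H$. Outside an event of probability $CT^2e^{-c\Lambda^2}$, all of them are at most $\Lambda/8$ for integers $j,j'\in[0,T]$. This implies (1).

By scaling, the law of $\sup\{\sqrt t|\xi_s(t)|:t\in[2^l,2^{l+1}]\}$ depends neither on $s$ nor on $l\in\mathbb Z$, and it has a Gaussian tail. On this interval, $\sqrt t\lambda(t)\geqslant\Lambda^2\max(1,2^{-(l+1)/4})$. Summing over $s$ and over $l\leqslant\log_2T$, (2) fails with probability at most $CT\Lambda e^{-c\Lambda^4}$.

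By (\ref{split}), given $\mathcal F_t$, the increment $G(t+\Delta)-G(t)$ is Gaussian with standard deviation $c\Lambda^{-2}$. Its conditional probability of lying in $[-3\Lambda^{-2},3\Lambda^{-2}]$ is therefore at most a constant $q<1$. Each $[j,j+1]$ contains at least $\Lambda^2$ consecutive intervals of length $\Delta$. So (3) fails with probability at most $Tq^{\Lambda^2}$.

\subsection{Proof of Lemma \ref{path}}
(1) Consider $y$ such that $X_0+2\Lambda\leqslant y\leqslant\max_{[0,T]}X$. During some time interval, of length $d$ say, $X$ goes from $y-2\Lambda$ to $y$ and stays between these levels. By Lemma \ref{noise}.(1),
\[
2\Lambda\leqslant(b(y)+2L\Lambda)d+\Lambda(1+d),
\]
so $b(y)>-(2L+1)\Lambda$. If instead $x\leqslant y\leqslant X_0+2\Lambda$, then $|b(y)|\leqslant4L\Lambda$. Thus $b\geqslant-C\Lambda$ on $[x,\max_{[0,T]}X]$.

Suppose that $X(t)>x$, and let $t'\leqslant t_1$ be the first time after $t$ at which $X=x$. Then
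\[
X(t)-x=-\int_t^{t'}b(X(r))dr-(G(t')-G(t))\leqslant C\Lambda(1+t'-t).
\]
The case $X(t)<x$ is symmetric.

\smallskip\noindent
(2) On $[x-h,x+h]$, $|b|\leqslant2L$. If $X$ stayed there during $[j,j+1]$, every increment of $G$ of length $\Delta$ in $[j,j+1]$ would be at most $2h+2L\Delta\leqslant3\Lambda^{-2}$ in absolute value. This contradicts Lemma \ref{noise}.(3). So there are $t,t'\in[j,j+1]$ with $X(t)=x$ and $|X(t')-x|=h$. A pair minimizing $|t-t'|$ bounds the required interval. The H\"older bound follows from Equation (\ref{sde}), since $2L\leqslant\Lambda$.

\subsection{Proof of Proposition \ref{oracle}}
For $A\in\mathcal A$ and $f,g\in\mathcal S_A$, put
\[
\mathcal E(g,f):=\sum_s\int_0^{\tau_s}w_s^{g,f}(t)^2dt\quad\textrm{and}\quad
M(g,f):=\varsigma\sum_s\int_s^{s+\tau_s}w_s^{g,f}(u-s)dW(u).
\]

\begin{lemma}\label{martingale}
With probability at least $1-T^{-3}$, for all $A\in\mathcal A$ and $f,g\in\mathcal S_A$,
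\[
M(g,f)\leqslant\tfrac14\mathcal E(g,f)+\tfrac12(p(f)+p(g)).
\]
\end{lemma}
\begin{proof}
The times $s+\tau_s$ are stopping times, and each $u$ belongs to at most two intervals $]s,s+\tau_s]$. So $M(g,f)$ is the value at time $T$ of a continuous local martingale whose bracket is at most $2\varsigma^2\mathcal E(g,f)$. Its exponential supermartingale with parameter $1/(4\varsigma^2)$ gives
\[
\mathbb P(M(g,f)>\mathcal E(g,f)/4+z)\leqslant e^{-z/(4\varsigma^2)}\textrm{ ; }\forall z>0.
\]
There are at most $T^C$ choices for each knot and each nodal value. So at most $T^{Cm}$ functions satisfy $m(f)=m$. The probability of failure is then bounded by
\[
|\mathcal A|\Big(\sum_{m\geqslant1}T^{Cm}e^{-\Lambda^2m/(8\varsigma^2)}\Big)^2\leqslant T^{-3}.\qedhere
\]
\end{proof}

The event of the proposition is the intersection of this one with $\Omega_T$. The rest of the proof is pathwise. Fix a path in this event with $|X_0-x|\leqslant\Lambda$, fix $A\in\mathcal A$, and consider the interval $J:=[x-R,x+R]\cap X([0,T])$.

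\begin{lemma}\label{approximation}
There is $f^*\in\mathcal S_A$ such that $m(f^*)\leqslant D_A$, $|b-f^*|\leqslant CA^{-2}$ on $J$, and $|Q_s(b-f^*)|\leqslant\lambda/4$ on $]0,\tau_s]$ for every $s$.
\end{lemma}
\begin{proof}
Cover $J$ by consecutive pieces $P$, with endpoints in $(x+h\mathbb Z)\cap[x-2R,x+2R]$, such that
\begin{equation}\label{piece}
|P|^k\sup_P|b^{(k)}|\leqslant Lh^k.
\end{equation}
Pieces of length $h$ always satisfy (\ref{piece}), and $|J|/h+2$ of them suffice. Under Assumption \ref{tame}, use instead the knots $x\pm z_i$, where
\[
z_0:=0\quad\textrm{and}\quad z_{i+1}:=z_i+h\lfloor(1+z_i)^{1-1/k}\rfloor,
\]
up to the first $z_i\geqslant R$. Then (\ref{piece}) holds, and $(1+z_i)^{1/k}$ increases by at least $h/(4k)$ at each step. So there are at most $CR^{1/k}/h$ pieces. In both cases, their number is at most $D_A$.

Let $f^*$ interpolate, at the nodes, the values of $b$ rounded to $h^k\mathbb Z$. These are bounded by $CR\leqslant R^2$, so $f^*\in\mathcal S_A$. On a piece $P$, compare $b$ and $f^*$ with a Taylor polynomial $\pi$ of $b$ of degree $k-1$. By (\ref{piece}), $|b-\pi|\leqslant Ch^k$ and $|b'-\pi'|\leqslant Ch^k/|P|$. The polynomial $f^*-\pi$ is $O(h^k)$ at the nodes, so it satisfies the same two bounds. Since $|P|\geqslant h$, the function $b-f^*$ is $C$-Lipschitz and bounded by $Ch^k\leqslant CA^{-2}$ on $J$.

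Suppose that $\tau_s>0$, and put $v:=(b-f^*)(X(s+\cdot))$ on $[0,\tau_s]$. There, $X(s+\cdot)\in J$ and $|v|\leqslant CA^{-2}$. If $\alpha\leqslant0$, then $|I^{-\alpha}v|\leqslant CA^{-3/2}$. If $\alpha>0$, use $|b|\leqslant CR$ on $J$ to get, for $|t-t'|\leqslant1$,
\[
|v(t)-v(t')|\leqslant C\min(A^{-2},R|t-t'|^\kappa)\leqslant C\Lambda A^{-1/2}|t-t'|^{\kappa/2}.
\]
Since $\kappa/2>\alpha$, (\ref{marchaud}) yields $|I^{-\alpha}v(t)|\leqslant CA^{-2}t^{-\alpha}+C\Lambda A^{-1/2}$. As $t\leqslant2A$, in both cases $|I^{-\alpha}v(t)|\leqslant C\Lambda t^{-1/2}\leqslant\lambda(t)/4$.
\end{proof}

The function $f^*$ depends on the path. This is harmless, because Lemma \ref{martingale} holds for all pairs at once. Write $\widehat f:=\widehat b_{T,A}$.

\begin{lemma}\label{energy}
$\mathcal E(\widehat f,f^*)\leqslant12\Lambda^2D_A$.
\end{lemma}
\begin{proof}
For $g\in\mathcal S_A$, write $w_s:=w_s^{g,f^*}$ and $q_s:=Q_s(g-f^*)$. By Proposition \ref{whitening},
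\[
\ell_A(g,f^*)=\sum_s\int_0^{\tau_s}w_s\left(Q_s(b-f^*)+\xi_s-\tfrac12q_s\right)dt+M(g,f^*).
\]
Here $|Q_s(b-f^*)+\xi_s|\leqslant\lambda/2$ and $w_sq_s=w_s^2+\lambda|w_s|$. So the integrand is at most $-w_s^2/2$, and Lemma \ref{martingale} gives
\begin{equation}\label{basic}
\ell_A(g,f^*)\leqslant-\tfrac14\mathcal E(g,f^*)+\tfrac12(p(g)+p(f^*)).
\end{equation}
In particular, $\Upsilon(f^*)\leqslant\frac32p(f^*)$. By antisymmetry and (\ref{basic}) with $g=\widehat f$,
\[
\Upsilon(\widehat f)\geqslant-\ell_A(\widehat f,f^*)-p(f^*)+p(\widehat f)\geqslant\tfrac14\mathcal E(\widehat f,f^*)-\tfrac32p(f^*).
\]
Since $\Upsilon(\widehat f)\leqslant\Upsilon(f^*)$ by (\ref{estimator}), $\mathcal E(\widehat f,f^*)\leqslant12p(f^*)$.
\end{proof}

Now, let us prove (\ref{fixed}). Assume that $V_A<\infty$, let $\mathcal N$ achieve the minimum defining $V_A$, and put $g:=\widehat f-f^*$.

On each of the cells $[x-h,x]$ and $[x,x+h]$, $g$ is a polynomial of degree at most $k$. Markov's polynomial inequality gives $\sup|g'|\leqslant2k^2h^{-1}\sup|g|$ on the cell. So each cell contains an interval of length $h/(4k^2)$ on which $g$ has a constant sign and $|g|\geqslant|g(x)|/2$. By Lemma \ref{path}.(2), for each $j\in\mathcal N$, the path crosses one of these two intervals during $[j,j+1]$. The crossing lasts at least $(h/(8k^2\Lambda))^{1/\kappa}\geqslant\eta$. Hence there are a sign $e_j$ and an interval $[u_j,u_j+\eta]$, inside the interval of Lemma \ref{path}.(2), on which
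\[
e_jg(X(\cdot))\geqslant|g(x)|/2.
\]
Assign $j$ to the window starting at $s(j):=A(\lfloor j/A\rfloor-1)$, so that $[j,j+1]\subset[s(j)+A,s(j)+2A]$. The interval of Lemma \ref{path}.(2) contains a time at which $X=x$. So, by Lemma \ref{path}.(1), $|X-x|\leqslant C\Lambda A<R$ on $[s(j),u_j+\eta]$. Therefore $u_j+\eta\leqslant s(j)+\tau_{s(j)}$, and Lemma \ref{test}.(1) gives
\[
\frac{|\mathcal N|}2|g(x)|\leqslant\sum_s\int_0^{\tau_s}\Psi_sQ_sg,\quad\textrm{where}\quad
\Psi_s:=\sum_{j\in\mathcal N:\,s(j)=s}e_j\psi_{u_j-s}.
\]
Since $|Q_sg-w_s^{\widehat f,f^*}|\leqslant\lambda$, Lemma \ref{test}.(3) and the Cauchy-Schwarz inequality bound the right-hand side by
\[
C|\mathcal N|\Lambda^2\eta^{-\alpha_-}A^{-\theta}+\mathcal E(\widehat f,f^*)^{1/2}\Big(\sum_s\|\Psi_s\|_{L^2(\mathbb R)}^2\Big)^{1/2}.
\]
If $s(j)=s(j')$, then $|j-j'|<A$. Also, $\eta+|u_j-u_{j'}|\geqslant\eta(1+|j-j'|)/3$. So, by Lemma \ref{test}.(2),
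\[
\sum_s\|\Psi_s\|_{L^2(\mathbb R)}^2\leqslant C\eta^{2H-2}|\mathcal N|^2V_A.
\]
Finally, $x\in J$, so $|f^*(x)-b(x)|\leqslant CA^{-2}$. Together with Lemma \ref{energy}, these bounds prove (\ref{fixed}).

Under (\ref{admissible}), since $\eta^{H-1/2}\leqslant\eta^{-\alpha_-}$, (\ref{fixed}) gives $|\widehat b_{T,A}(x)-b(x)|\leqslant r_A$ for every $A\leqslant A_*$. As $r_A$ is decreasing, $A_*$ satisfies the condition defining $\widehat A$. So $\widehat A\geqslant A_*$, and
\[
|\widehat b_{T,\widehat A}(x)-b(x)|\leqslant|\widehat b_{T,\widehat A}(x)-\widehat b_{T,A_*}(x)|+r_{A_*}\leqslant3r_{A_*}.
\]
The projection on $[-\Lambda,\Lambda]$ does not increase the error, because $|b(x)|\leqslant L\leqslant\Lambda$.

\subsection{Proof of Theorem \ref{main}}
Work on the event of Proposition \ref{oracle}, with $|X_0-x|\leqslant\Lambda$. Put $N:=N_T(x)$ and $c_1:=6+4/\kappa$, and recall that $\theta_k\leqslant1/2$. If $n_T<\Lambda^{c_1}$, the error is at most $2\Lambda\leqslant2\Lambda^{1+c_1/2}n_T^{-\theta_k}$, which suffices.

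Otherwise, let $A_*$ be the largest $A\in\mathcal A$ such that $\Lambda^{c_1}A^{1+3\nu}\leqslant n_T$, and consider $A\leqslant A_*$. Since $2/k\leqslant\nu$,
\[
2AD_A/\eta\leqslant2\Lambda^{3+4/\kappa}A^{1+2\nu}d_A,
\]
where $d_A:=\min(\Lambda^2A,1+\omega_T)$, or $d_A:=\Lambda^2A^\nu$ under Assumption \ref{tame}. For each of the three possible expressions of $n_T$, the right-hand side is at most $N$.

In particular $N\geqslant2A$, so $\mathcal N_T(x)\cap[A,\infty[$ has at least $N/2$ elements. Since $\sum_{|l|<A}(1+|l|)^{2H-2}\leqslant C\Lambda A^{1-2\theta}$,
\[
D_AV_A\leqslant C\Lambda D_AA^{1-2\theta}/N\leqslant C\Lambda\eta A^{-2\theta}.
\]
So (\ref{admissible}) holds. As $n_T\leqslant T$, one has $2A_*\geqslant(n_T\Lambda^{-c_1})^{1/(1+3\nu)}$. Therefore,
\[
|\widehat b_T(x)-b(x)|\leqslant3r_{A_*}\leqslant6\Lambda^{3+2/\kappa}(n_T\Lambda^{-c_1})^{-\theta_k}\leqslant\Lambda^{7+4/\kappa}n_T^{-\theta_k}.
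\]

\subsection{Proof of Proposition \ref{lower}}
The argument is Le Cam's two-point method. Let us first show that $a=a_T$ is a lower rate as soon as, for large $T$,
\begin{equation}\label{information}
\mathbb P_b\left(a^2\int_0^TQ_0\varphi(t)^2dt<\varsigma^2\right)\geqslant\frac34.
\end{equation}
Put $q:=aQ_0\varphi/\varsigma$ and $\tau:=T\wedge\inf\{t:\int_0^tq^2\geqslant1\}$, and define
\[
\frac{d\widetilde{\mathbb P}}{d\mathbb P_b}:=\exp\left(\int_0^\tau qdW-\frac12\int_0^\tau q^2\right).
\]
Since $\int_0^\tau q^2\leqslant1$, $\widetilde{\mathbb P}$ is a probability measure and $\widetilde{\mathbb E}((d\mathbb P_b/d\widetilde{\mathbb P})^2)\leqslant e$. Subtract $\int_0^{t\wedge\tau}q$ from $W(t)$ for $t\geqslant0$. By Girsanov's theorem, the result is a two-sided Brownian motion under $\widetilde{\mathbb P}$. By (\ref{inv}), the associated noise (\ref{mvn}) equals $G-a\int_0^\cdot\varphi(X(r))dr$ on $[0,\tau]$. So, on $\{\tau=T\}$, $X$ coincides on $[0,T]$ with the solution driven by this noise with drift $b+a\varphi$. For $F:=\{|\widetilde b-b(x)|<a/2\}$, the Cauchy-Schwarz inequality gives
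\[
\mathbb P_b(F\cap\{\tau=T\})^2\leqslant e\,\mathbb P_{b+a\varphi}(F).
\]
By (\ref{information}), either $\mathbb P_b(F^c)\geqslant1/4$ or $\mathbb P_{b+a\varphi}(F)\geqslant1/(4e)>1/11$. On $F$, $|\widetilde b-b(x)-a|\geqslant a/2$. This proves the claim, and it remains to check (\ref{information}).

\smallskip\noindent
(1) Here $Q_0\varphi(t)=t^{-\alpha}/\Gamma(1-\alpha)$, so $\int_0^T(Q_0\varphi)^2=CT^{2-2H}$.

\smallskip\noindent
(2) Here $Q_0b=-Z_0$ and $Q_0\varphi=Z_0/(x-x_0)$. By Proposition \ref{whitening},
\[
Z_0(t)=\int_0^te^{-(t-r)}(\xi_0(r)dr+\varsigma dW(r)),
\]
which is bounded in $L^2$. Markov's inequality gives (\ref{information}).

\smallskip\noindent
(3) Put $v:=\varphi(X)$. On $\Omega_T$, $|v(t)-v(s)|\leqslant C\Lambda|t-s|^\kappa$ for $|t-s|\leqslant1$. This is clear if $X$ stays in $[x-1,x+1]$ between $s$ and $t$. Otherwise, compare each of $v(s)$ and $v(t)$ with the value $0$ taken at the nearest intermediate time where $|X-x|\geqslant1$. Let $U$ be the union of the intervals $[j,j+2]$ over the $j$ counted by $\overline N_T(x)$. By (\ref{marchaud}), for $t\in]0,T]$,
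\[
|Q_0\varphi(t)|\leqslant C\left(t^{-\alpha}\mathbf 1_{t\leqslant1}+\Lambda\mathbf 1_U(t)+\int_1^\infty\mathbf 1_U(t-r)\frac{dr}{r^{1+\alpha}}\right).
\]
By Young's convolution inequality, $\int_0^T(Q_0\varphi)^2\leqslant C\Lambda^2(1+\overline N_T(x))$, and (\ref{information}) follows.

\subsection{Proof of Corollary \ref{confining}}
Put $\rho':=\rho\vee|X_0|$. If $|X(t)|>\rho'$, apply Equation (\ref{sde}) from the last time before $t$ at which $|X|=\rho'$. This gives
\begin{equation}\label{excursion}
|X(t)|\leqslant\rho'+\sup_{0\leqslant s\leqslant t}\{|G(t)-G(s)|-c_0(t-s)\}.
\end{equation}
So, on $\Omega_T$, $\omega_T\leqslant2\rho'+C\Lambda^{1/(1-H)}$.

To count the visits, let $Y(t)$ be the same supremum taken over $s\in]-\infty,t]$. It is finite almost surely. Consider $K$ such that $\mathbb P(Y(0)\leqslant K)>0$, and put $K':=2K+|x|+1$. For $\delta\in]0,1]$, let $F_j$ be the event on which $Y(j)\leqslant K$ and the path $G(j+\cdot)-G(j)$, restricted to $[0,\delta]$, stays in $]-K'-1,K'+1[$, goes below $-K'$ and goes above $K'$.

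On $F_j\cap\{\rho'\leqslant K\}$, $|X(j)|\leqslant2K$ by (\ref{excursion}). By Gronwall's lemma, $\int_j^{j+\delta}|b(X(r))|dr\leqslant1$ if $\delta=\delta(K,L,x)$ is small enough. Then $X$ goes below $-|x|$ and above $|x|$ during $[j,j+1]$, so it visits $x$.

The last term of (\ref{split}) is independent of $\mathcal F_s$. Its Cameron-Martin space $I^{1+\alpha}(L^2([0,\delta]))$ contains every polynomial vanishing at $0$. So its law charges every nonempty open set of continuous paths starting from $0$, and $\mathbb P(F_0)>0$. The events $F_j$ are the translates of $F_0$ under the shift of the increments of $W$, which is ergodic. By Birkhoff's theorem, almost surely on $\{\rho'\leqslant K\}$,
\[
\frac{N_T(x)}T\geqslant\frac1T\sum_{0\leqslant j\leqslant T-1}\mathbf 1_{F_j}\xrightarrow[T\to\infty]{}\mathbb P(F_0)>0.
\]
Since $K$ can be arbitrarily large, $\mathbb P(n_T\geqslant T^{1-\varepsilon})\to1$ for every $\varepsilon>0$. All these bounds depend on $b$ through $L$, $c_0$ and $\rho$ only. Theorem \ref{main} concludes the proof.

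\subsection{Proof of Theorem \ref{null}}
Enlarge $\rho$ so that $\rho\geqslant|x_0|+|x|$. Constants may now depend on $b$, $x$, $x_0$ and on a fixed small $\varepsilon>0$. The argument leading to (\ref{excursion}), used on the left side only, provides a level $\mu=C\Lambda^{1/(1-H)}$ such that $X\geqslant-\mu/3$ on $[0,T]$, on $\Omega_T$. Since $b\geqslant0$, on this event,
\begin{equation}\label{above}
X(t)\geqslant-\mu/3+G(t)-G(s)\textrm{ ; }0\leqslant s\leqslant t\leqslant T.
\end{equation}

\begin{lemma}\label{few}
$\mathbb P(\overline N_T(x)\leqslant T^{H+2\varepsilon})\to1$.
\end{lemma}
\begin{proof}
On $\Omega_T$, if $j$ is counted by $\overline N_T(x)$, then (\ref{above}) and Lemma \ref{noise}.(1) give $G(j)-G(j-r)\leqslant\mu$ for every $r\in[0,j]$. The process $r\mapsto G(j)-G(j-r)$ has the law of $G$. Molchan \cite{Mo} proved that
\[
\mathbb P(\max\nolimits_{[0,u]}B\leqslant1)=u^{H-1+o(1)}\quad\textrm{as }u\to\infty.
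\]
By scaling, $\mathbb P(\max_{[0,j]}G\leqslant\mu)\leqslant C\mu^{1/H}j^{H-1+\varepsilon}$ for $j\geqslant1$. So $\mathbb E(\overline N_T(x)\mathbf 1_{\Omega_T})\leqslant C\mu^{1/H}T^{H+\varepsilon}$, and Markov's inequality applies.
\end{proof}

\begin{lemma}\label{spread}
Put $n:=\lfloor T^{H-2\varepsilon}\rfloor$. With probability tending to $1$, there are a set $\mathcal I\subset\{n+1,\dots,2n\}$ with $|\mathcal I|\geqslant cn$ and integers $j_i\in\mathcal N_T(x)$, $i\in\mathcal I$, such that
\[
j_i\geqslant T^{1-4\varepsilon}\quad\textrm{and}\quad|j_i-j_{i'}|\geqslant|i-i'|^{1/H}.
\]
\end{lemma}
\begin{proof}
Let $t_i$ be the first nonnegative time at which $G=-iT^\varepsilon$. Since $nT^\varepsilon=o(T^H)$, scaling shows that $t_{2n+1}\leqslant T$ with probability tending to $1$. Work on this event and on $\Omega_T$. By Lemma \ref{noise}.(1),
\begin{equation}\label{spacing}
|t_i-t_{i'}|\geqslant(|i-i'|T^\varepsilon/\Lambda)^{1/H}\geqslant T^\varepsilon|i-i'|^{1/H}\textrm{ ; }0\leqslant i,i'\leqslant2n+1.
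\end{equation}

First, let us show that $X$ often goes below $x$ just after $t_i$. One has $X(t_i)\leqslant\rho$. Otherwise $G$ would have increased since the last passage of $X$ at $\rho$, whereas $G(t_i)=\min_{[0,t_i]}G$. Put $K:=\rho-x+1+\sup_{[x,\infty[}b$. If $G(t_i+1)-G(t_i)\leqslant-K$, then $X$ cannot stay above $x$ during $[t_i,t_i+1]$. The classical prediction formula reads $G(t+1)-G(t)=\Pi(t)+\zeta(t)$, where
\[
\Pi(t):=\frac{\sin(\pi\alpha)}\pi\int_0^\infty\frac{G(t)-G(t-r)}{r^{1+\alpha}(1+r)}dr\quad\textrm{and}\quad
\zeta(t):=\varsigma I^\alpha[W(t+\cdot)-W(t)](1).
\]
To check it, compare the kernels in (\ref{mvn}). For $u>0$, two Beta integrals and (\ref{identity}) give
\[
\frac{\sin(\pi\alpha)}\pi\int_0^\infty(u^\alpha-(u-r)_+^\alpha)\left(\frac1{r^{1+\alpha}}-\frac{r^{-\alpha}}{1+r}\right)dr=1-u^\alpha+((1+u)^\alpha-1),
\]
as required. By continuity, the formula holds for all $t$ simultaneously.

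At $t=t_i$, the integrand of $\Pi$ is nonpositive for $r\leqslant t_i$. For $r>t_i$, its numerator is at most $\Xi(1+r)$, where $\Xi:=\sup_{u\geqslant0}|G(-u)|/(1+u)<\infty$. So $\Pi(t_i)\leqslant\Xi t_i^{-\alpha}$. With probability tending to $1$, this is at most $1$ for all $i\in\{n+1,\dots,2n\}$.

The stopping times $t_0':=0$ and $t_i':=t_i\vee(t_{i-1}'+1)$ coincide with the $t_i$ under (\ref{spacing}). By the strong Markov property of $W$, the $\zeta(t_i')$ are independent and share a nondegenerate Gaussian law which does not depend on $T$. Let $\mathcal I$ be the set of $i\in\{n+1,\dots,2n\}$ such that $\zeta(t_i')\leqslant-K-1$. With probability tending to $1$, $|\mathcal I|\geqslant cn$ and $\min_{[t_i,t_i+1]}X\leqslant x$ for every $i\in\mathcal I$.

Next, let us show that $X$ does not stay long below $x$. The variables
\[
U_l:=\mu^{-1}(G((l+1)\mu^{1/H})-G(l\mu^{1/H}))\textrm{ ; }l\in\mathbb N
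\]
form a fractional Gaussian noise of variance $\sigma^2$. Take $m:=\lfloor T^{\varepsilon/2}\rfloor$ consecutive ones. Their covariance matrix has operator norm at most $Cm^{2H-1}$. The average of the $(U_l-1)_+$ is an $m^{-1/2}$-Lipschitz function of them, with constant positive mean. By Gaussian concentration, it vanishes with probability at most $\exp(-cm^{2-2H})$. By a union bound, with probability tending to $1$, every subinterval of $[0,T]$ of length $T^\varepsilon/4$ contains an increment of $G$ larger than $\mu$. By (\ref{above}), it then contains a time at which $X>x$.

So, for $i\in\mathcal I$, $X$ hits $x$ at some time in $[t_i,t_i+T^\varepsilon/4]$. Let $j_i$ be the integer part of this time. By (\ref{spacing}), $j_i+1\leqslant t_{2n+1}\leqslant T$, $j_i\geqslant n^{1/H}\geqslant T^{1-4\varepsilon}$ and $|j_i-j_{i'}|\geqslant|i-i'|^{1/H}$.
\end{proof}

Since $\varepsilon$ is arbitrary, Lemmas \ref{few} and \ref{spread} prove (1). Statement (3) follows from Proposition \ref{lower}.(1) if $\gamma>1-H$, and from Proposition \ref{lower}.(3) and Lemma \ref{few} if $\gamma>H/2$.

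For (2), take $\varepsilon$ small enough, with $3\varepsilon<\gamma_H-\gamma$, and $k$ such that $3\nu\leqslant\varepsilon$. On the event of Lemma \ref{spread}, the choice $\mathcal N=\{j_i:i\in\mathcal I\}$ gives, for $A\leqslant T^{1-4\varepsilon}$,
\[
V_A\leqslant\frac Cn\sum_{l=1}^nl^{(2H-2)/H}\leqslant C\Lambda(n^{-1}+n^{(2H-2)/H})\leqslant C\Lambda T^{-2\gamma_H+4\varepsilon}.
\]
Under Assumption \ref{tame}, $D_A/\eta\leqslant\Lambda^{5+4/\kappa}T^{3\nu}$. So $D_AV_A/\eta\leqslant T^{-2\gamma_H+6\varepsilon}$ for these $A$.

Let $A_*$ be the largest $A\in\mathcal A$ such that $A^\theta\leqslant T^{\gamma_H-3\varepsilon}$. Since $\gamma_H\leqslant\theta<1/2$, one has $A_*\leqslant T^{1-6\varepsilon}$, and (\ref{admissible}) holds. By Proposition \ref{oracle}, with probability tending to $1$,
\[
|\widehat b_T(x)-b(x)|\leqslant3r_{A_*}\leqslant6\Lambda^3T^{-\gamma_H+3\varepsilon}=o(T^{-\gamma}).
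\]

\end{document}
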